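# The Statistical Cost of Window Length for Diffusion Forecasters with Nonexpansive Recurrent Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion forecasters such as LOBGrad condition on a recurrent summary of the last $s$ observations. Their theory removes $s$ from the rate exponent by assuming that the recurrence contracts. We study recurrences that are only nonexpansive in the Euclidean norm. We observe one bounded stationary series whose conditional law, given the whole past, depends in a Lipschitz way on an $m$-dimensional state. An unknown recurrence computes this state from a window of inputs of dimension at least $m\ge2$. For every $s$, we determine within a factor $\delta^{-1-o(1)}$ the sample size needed for excess denoising risk $\delta^2$ on all windows of length at most $s$. If $s\le\delta^{-2}$ and exogenous inputs are allowed, it is $\delta^{-m-2-o(1)}s^{(m-1)/2}$. For long windows it stops growing, at $\delta^{-2-D}$, where for $m\ge3$ the exponent $D$ is asymptotically within one of $m+\frac12\lfloor(m+2)^2/4\rfloor$. The window-free effective dimension is therefore $m$ under contraction and about $m^2/8$ under nonexpansion. It is infinite once any expansion is allowed. Our upper bounds use an aggregation procedure that is not computationally efficient.

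## 1 Introduction

A common design in probabilistic forecasting compresses recent history with a recurrent encoder and passes the result to a denoising diffusion probabilistic model (DDPM) [9, 17]. Chen, Liu, Xu and Yang [5] use this design for limit order books in their model LOBGrad, and they ask what the encoder contributes statistically. If the sufficient summary of the window follows a contractive recurrence, their rate involves the state dimension $m$ in place of the dimension of the flattened window.

Contraction, however, makes long windows unnecessary. At accuracy $\delta$, a contractive encoder forgets all but its last $O(\log(1/\delta))$ inputs [14]. Natural recurrences with long memory have Lipschitz constant exactly one. Examples are the update of a queue with finite capacity and a clipped ReLU cell with an orthogonal recurrent matrix, a choice made in order to avoid forgetting [2].

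For such recurrences, the usual argument approximates the transition map to accuracy $\delta/s$ and asks for $\delta^{-m-2}s^m$ observations. This leaves open whether the power of $s$ is correct, and whether any guarantee can hold uniformly in $s$.

We address both questions for a bounded stationary series whose window summary is sufficient for the next target and whose oracle noise predictor is Lipschitz in that summary. No mixing is assumed. The lower bounds need inputs of dimension at least $m\ge2$. There are three contributions.

1. For Euclidean-nonexpansive recurrences, we determine the sample complexity for windows up to any length $s$ within a factor $\delta^{-1-o(1)}$. For $s\le\delta^{-2}$, with exogenous inputs allowed, the bounds match up to $\delta^{-o(1)}$ and the cost of the window is $s^{(m-1)/2}$.
2. We show that a guarantee uniform in $s$ exists exactly when the Lipschitz constant is at most one. At one, the effective dimension jumps from $m$ to $m^2/8+O(m)$. For $m\ge3$, this also holds when the series is its own input, as in LOBGrad, provided it has at least $m+1$ coordinates.
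3. For sup-norm nonexpansive recurrences with fixed Hölder smoothness, the norm and smoothness scale used in [5], we show that the effective dimension is again $\Theta(m^2)$ when exogenous inputs are allowed.

Section 2 discusses earlier work, and Section 3 defines the forecasting problem. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Related Work

**Recurrent and diffusion forecasters.** The closest work is [5], whose windowed recurrence and denoising loss we adopt. Its guarantee concerns neural empirical risk minimization under exponential mixing, with a complexity term that grows like $s^4$. Kohler and Krzyżak [12] analyze recurrent regression estimates for a fixed window. Jiao, Wang and Yan [10] obtain optimal rates for general Hölder functions of the window, so their exponents depend on its length. Cao et al. [3] truncate the history of a sequential diffusion model under a decay-of-dependence assumption. None of these works gives a lower bound on the cost of window length for a fixed state dimension.

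**Prediction without forgetting.** Dogariu, Brahmbhatt and Hazan [6] predict deterministic nonexpansive systems, with bounds governed by an observer condition number. Park and Tu [16] bound the loss from truncating the context without stability assumptions, when the law of the process is known. In our problem the map is unknown and the recurrence restarts in every window. Many trajectories of the same map are then in progress at once, and this produces the quadratic dimension.

**Techniques.** The passage from compression to prediction follows Yang and Barron [19] and Han, Jiang and Wu [7]. We use Minty's parametrization of monotone and nonexpansive graphs [1, 15] and the $\varepsilon$-net theorem [8]. Our stopping rule, which waits for a set to become flat, is in the spirit of Jones [11]. The lower bounds use standard two-point testing [18]. The new ingredients are Lemmas 5.2 and 5.3 and the construction in Section 5.5.

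## 3 Methodology

### 3.1 Windowed recurrent encoder

We observe inputs $u_t\in\mathbb R^{d_u}$ and targets $y_t\in\mathbb R^{d_y}$. The inputs may contain exogenous covariates, as in TimeGrad [17]. We call the series *autonomous* if $u_t=y_t$, as in LOBGrad.

The window at time $t$ is $H_{t-1}=(u_{t-s},\dots,u_{t-1})$. Given a matrix $P$ and a map $\Phi$, its summary is $\Gamma(H_{t-1})=h_s$, where
$$h_0=0,\qquad h_j=\Phi(h_{j-1}+Pu_{t-s-1+j}),\quad j=1,\dots,s .$$
We call the argument of $\Phi$ the *pre-activation*.

### 3.2 Denoising risk

Fix a schedule $\bar\alpha_1,\dots,\bar\alpha_K\in(0,1)$. Draw $N$ uniformly from $\{1,\dots,K\}$ and $\varepsilon\sim\mathcal N(0,I)$, independently of the data, and set
$$\tilde y_t=\sqrt{\bar\alpha_N}\,y_t+\sqrt{1-\bar\alpha_N}\,\varepsilon .$$
A forecaster sees $(u_t,y_t)$ for $1-s\le t\le T$ and returns a noise predictor $\widehat g$. Let $g^\star$ be the conditional mean of $\varepsilon$ given $\tilde y_{T+1}$, $N$ and the whole past. The excess risk is
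$$\mathbb E|\varepsilon-\widehat g(\tilde y_{T+1},N)|^2-\mathbb E|\varepsilon-g^\star|^2=\mathbb E|\widehat g(\tilde y_{T+1},N)-g^\star|^2 .$$

## 4 Theoretical Guarantees

**Notation.** The Euclidean norm is $|\cdot|$. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on the dimensions, the schedule, and the parameters $A,B,\gamma$ below. They do not depend on $\delta,s,T$ or, when $\lambda\le1$, on $\lambda$. We take $\delta$ below a small constant and put $\ell=\log(1/\delta)$ and $L=e^{\sqrt\ell}=\delta^{-o(1)}$.

**Assumption 4.1 (Statistical structure).** The process $(u_t,y_t)_{t\in\mathbb Z}$ is stationary, and the entries of $u_t$, $y_t$ and $P$ lie in $[-B,B]$. The map $\Phi:\mathbb R^m\to[-B,B]^m$ is $\lambda$-Lipschitz in the Euclidean norm. Given the whole past, $y_t$ has law $\nu_{\Gamma(H_{t-1})}$, where $(\nu_h)_{h\in[-B,B]^m}$ is a family of laws on $[-B,B]^{d_y}$. The oracle noise predictor $\bar g(h,\cdot,\cdot)$ of $\nu_h$ satisfies
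$$|\bar g(h,\tilde y,n)-\bar g(h',\tilde y,n)|\le A(1+|\tilde y|)^A|h-h'| .$$

**Remark 4.2.** All of $P$, $\Phi$ and $(\nu_h)$ are unknown. The sampling model differs from [5] in two ways. We drop mixing and require the summary to be sufficient given the whole past. We also test on the next target of the observed series, and not on an independent copy.

Let $\mathsf T(\delta,s,\lambda)$ be the least $T$ with the following property. For every finite window length $s'\le s$, some forecaster that knows $s'$ has excess risk at most $\delta^2$ on all processes satisfying Assumption 4.1 with that window. We allow $s=\infty$.

The lower bounds need the class to be rich enough:

**(R)** $m\ge2$, $d_u\ge m$ and $\lambda\ge1/2$. Moreover, $B$ exceeds a constant depending on $m$, and $A$ exceeds a constant depending on the other fixed parameters.

Define
$$\mathsf S(\delta,r)=\delta^{-m-2}\max_{1\le k\le m}\min\{r,\delta^{-k-2}\}^{(m-k)/2}.$$

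**Theorem 4.3 (Cost of the window).** *Let $\lambda\le1$, $1\le s\le\infty$ and $r=\min\{s,1/(1-\lambda)\}$. Then*
$$\mathsf T(\delta,s,\lambda)\le L^C\,\mathsf S(\delta,r).$$
*Under (R), $\mathsf T(\delta,s,\lambda)\ge c\,\delta\,\mathsf S(\delta,r)$. If in addition $r\le\delta^{-2}$, then*
$$\mathsf T(\delta,s,\lambda)\ge c\,\mathsf S(\delta,r)=c\,\delta^{-m-2}r^{(m-1)/2}.$$

The function $\mathsf S$ is bounded in $r$, so we can define the *window-free effective dimension*
$$D(\lambda)=\lim_{\delta\to0}\frac{\log\mathsf T(\delta,\infty,\lambda)}{\log(1/\delta)}-2 .$$
It corresponds to the rate $T^{-2/(2+D)}$. We do not claim that the limit always exists. Each bound on $D$ applies to both the lower and the upper limit.

**Corollary 4.4 (Three regimes).** *Assume (R) and $m\ge3$, and let $D_m=m+\frac12\lfloor(m+2)^2/4\rfloor$. Then*
$$D(\lambda)=m\quad(\lambda<1),\qquad D_m-1\le D(1)\le D_m,\qquad D(\lambda)=\infty\quad(\lambda>1).$$
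*The same holds for autonomous series with $d_y\ge m+1$.*

The upper bound at $\lambda=1$ saturates at windows of length $\delta^{-\lceil m/2\rceil-1}$. The next result shows that quadratic growth also occurs in another norm and for smooth maps.

**Theorem 4.5 (Sup-norm and Hölder transitions).** *In Assumption 4.1, measure the Lipschitz constant of $\Phi$ in the sup-norm, and require its $\gamma$-Hölder norm to be at most $A$, where $\gamma\ge1$. Under (R), for $m\ge2\gamma$,*
$$\frac{m^2}{4\gamma}\le D(1)\le\frac{m(m+3)}{\gamma}.$$

**Remark 4.6 (Proof sketch).** Excess risk $\delta^2$ allows a description of the encoder outputs that uses about $\delta^2$ bits per observation. The windows in progress form a cloud of states driven by the same inputs. If the cloud stays $k$-dimensional for $\tau$ steps, then $\Phi$ is nearly isometric in $k$ directions, and only about $\delta^{-m}\tau^{(m-k)/2}$ bits of it matter. If the cloud collapses, only about $\delta^{-(k-1)}$ distinguishable states remain, and we record their endpoints directly. For the lower bound, we make the members of a $k$-dimensional cloud read different unknown parts of $\Phi$ at the same time.

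## 5 Proofs

### 5.1 From descriptions to forecasts

A *rule* is a measurable map from pairs $(t,H_{t-1})$ to $[-B,B]^m$.

**Lemma 5.1.** *Let $\eta\ge\delta$. Suppose that a list of $2^M$ rules contains, for every admissible $(P,\Phi)$ and every input sequence, a rule within $\eta$ of $\Gamma(H_{t-1})$ for all $1\le t\le T$. Then some forecaster has excess risk at most $\ell^C\bigl(\eta^2+(M+\delta^{-m})/T\bigr)$.*

*Proof.* Write predictors as $g=(\tilde y-\sqrt{\bar\alpha_n}\,\mu)/\sqrt{1-\bar\alpha_n}$, with $\mu(\tilde y,n)\in[-B,B]^{d_y}$. The oracle of a law $\nu$ corresponds to
$$\mu_\nu(\tilde y,n)=\frac{\int y\,e^{\phi}\,d\nu}{\int e^{\phi}\,d\nu},\qquad \phi(y)=\frac{\sqrt{\bar\alpha_n}\,\tilde y\cdot y-\bar\alpha_n|y|^2/2}{1-\bar\alpha_n}.\tag{1}$$
For $|\tilde y|\le\ell$ we have $|\phi|\le C\ell$, and a Taylor polynomial of degree $O(\ell)$ approximates $e^\phi$ within $\delta e^{-C\ell}$. On this set, $\mu_\nu$ is therefore determined within $C\delta$ by the moments of $\nu$ up to order $O(\ell)$, each rounded to $O(\ell)$ bits. The event $|\tilde y_t|>\ell$ has conditional probability at most $\delta^2$.

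Tabulate these rounded moments on a $\delta$-net of states. Pairing every table with every rule gives $J$ experts, with $\log J\le M+\ell^C\delta^{-m}$. Average the loss at time $t$ over $(N,\varepsilon)$. Let $Z_t^j$ be the loss of expert $j$ minus that of the oracle, and let $e_t^j$ be its conditional mean given the past. On every path, some $j$ has $e_t^j\le\ell^C\eta^2$ for all $t$.

The loss is a bounded squared Hilbert norm. Hence $|Z_t^j|\le C$, and the conditional second moment of $Z_t^j$ is at most $Ce_t^j$. For small $c$, the process $\exp\bigl(c\sum_t(Z_t^j-2e_t^j)\bigr)$ is then a supermartingale, so
$$\mathbb E\max_j\sum_{t\le T}(Z_t^j-2e_t^j)\le C\log J .$$
The loss is also $c$-exp-concave. The exponentially weighted average therefore has cumulative loss within $C\log J$ of the best expert [4, Section 3.3]. Its average excess risk is at most $C\log J/T+\ell^C\eta^2$.

Its forecast at time $t$ is a function of the preceding $t-1+s$ observations. Apply that function to the observations preceding time $T+1$, and average over $t\le T$. Stationarity and convexity give the claim. ∎

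### 5.2 Nearly isometric parts of a nonexpansive graph

Let $\Phi$ be nonexpansive, with graph $\mathcal M\subset\mathbb R^m\times\mathbb R^m$. For $p=(p',p'')$, call $p'$ its *base* and put
$$Q(p)=|p'|^2-|p''|^2 .$$
For $p,q\in\mathcal M$, the number $Q(p-q)\ge0$ is the squared distance lost in one step. For weights $\theta$ summing to one and $p_\theta=\sum_i\theta_ip_i$, expanding the squares gives
$$\sum_i\theta_iQ(w-p_i)=Q(w-p_\theta)+\sum_{i<j}\theta_i\theta_jQ(p_i-p_j).\tag{2}$$

We also use the following fact. For $v\le1/2$, a fixed ball contains $O(v^{-1}\log(1/v))$ points that meet every convex subset of volume at least $v$. This follows from the $\varepsilon$-net theorem for ellipsoids [8] and John's theorem. We call such a set a *$v$-piercing set*.

Fix a ball $\Omega$ containing all pre-activations that occur below. A *rigid simplex* with parameters $(k,V,\Delta)$ is a tuple $p_0,\dots,p_k\in\Omega\times[-B,B]^m$ such that:

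- $p_1,\dots,p_k\in\mathcal M$;
- $|Q(p_i-p_j)|\le\Delta$ for all $i,j$;
- the bases span a simplex of $k$-dimensional volume at least $V$.

Its *apex* $p_0$ need not lie on the graph.

**Lemma 5.2.** *Let $1\le k\le m$, $0<\Delta\le C$, $0<\kappa<1$ and $W=2+V^{-1}\Delta^{-(m-k)/2}$. There is $G\subset\mathcal M$ with $|G|\lesssim\kappa^{-m}W\log W$ such that every apex $p_0$ has some $w\in G$ with $Q(w-p_0)\le\kappa^2\Delta$.*

*Proof.* Start with the set $G_0$ of graph points above a $cV\Delta^{(m-k)/2}$-piercing set. An apex with $Q(w-p_0)<0$ for some $w\in G_0$ needs no further attention. We may therefore restrict to simplices whose vertices satisfy $Q(w-p_i)\ge0$ for all $w\in G_0$.

*Step 1: a one-sided bound.* Take two such simplices $(p_i)$ and $(\hat p_j)$, and put
$$F_j(\theta)=\sum_i\theta_iQ(p_i-\hat p_j).$$
We claim that
$$F_j(\theta)\ge-5\Delta\qquad\text{whenever }\min_i\theta_i\ge\tfrac1{4(k+1)}.\tag{3}$$
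The probability vectors $\vartheta$ with $F_j(\vartheta)\le F_j(\theta)$ form a convex set that contains half of a ball of constant radius. The bases of the corresponding points $(p_\vartheta+\hat p_j)/2$ thus form a convex set of $k$-dimensional volume $\gtrsim V$. Its $\sqrt\Delta$-neighborhood contains the base of some $w\in G_0$. For a suitable $\vartheta$, identity (2) with weights $(\vartheta/2,1/2)$ now gives
$$0\le\Delta+\Delta/8+F_j(\vartheta)/4 .$$
This proves (3).

*Step 2: grouping the apexes.* Call a weight vector *central* if its entries are at least $1/(2(k+1))$. By the piercing property, each simplex has a central $\theta^*$ such that $p'_{\theta^*}$ is within $\sqrt\Delta$ of the base of a point of $G_0$. Group the simplices by that point.

Suppose that two simplices lie in one group, with central weights $\theta^*$ and $\hat\theta^*$. Two applications of (2) give
$$\sum_j\hat\theta_j^*F_j(\theta^*)\le Q(p_{\theta^*}-\hat p_{\hat\theta^*})+\Delta\le5\Delta .$$
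Together with (3), this gives $F_0(\theta^*)\le C\Delta$. The affine function $F_0$ is also at least $-5\Delta$ on a ball of constant radius around $\theta^*$, so its slope is $O(\Delta)$. Evaluating it at the vertex corresponding to $p_0$ yields
$$|Q(p_0-\hat p_0)|\le C\Delta .$$

*Step 3: changing coordinates.* Let $U$ be the set of apexes in one group, and fix $p_0\in U$. By polarization, $|Q|\le C\Delta$ on the symmetric convex hull of $U-p_0$. This remains true after we thicken the hull slightly to a convex body.

Choose coordinates in which the John ellipsoid of this body is the unit ball and $Q=\sum_iq_ix_i^2$. Then $0<|q_i|\le C\Delta$, and the body lies in the ball of radius $\sqrt{2m}$. Multiply each $x_i$ by $\sqrt{|q_i|}$. By Sylvester's law of inertia, we obtain coordinates $(x_+,x_-)\in\mathbb R^m\times\mathbb R^m$ in which $Q=|x_+|^2-|x_-|^2$ and $U$ has diameter $O(\sqrt\Delta)$.

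In these coordinates, $\mathcal M$ is again the graph of a nonexpansive map $x_+\mapsto x_-$. Its domain is all of $\mathbb R^m$. To see this, extend the map by Kirszbraun's theorem. A point $q$ of the extended graph satisfies $Q(q-p)\ge0$ for $p=(q',\Phi(q'))$, which forces $q=p$.

Take a $\kappa\sqrt\Delta$-net of the $x_+$-projection of $U$, and add to $G_0$ the $O(\kappa^{-m})$ points of $\mathcal M$ above it. Since $Q\le|x_+|^2$, these points serve every apex in $U$. There are at most $|G_0|$ groups. ∎

### 5.3 Describing the flow of a block

The *flow* of a block of inputs sends an initial state in $[-B,B]^m$ to the state reached after reading the block. It is nonexpansive.

**Lemma 5.3.** *Let $1\le k\le m$ and $\tau\le\delta^{-m-2}$. The flow of any block of length $\tau$ can be computed within $C\ell\delta$, uniformly in the initial state, from its inputs and two strings:*

- *a shared string of $L^C\delta^{-m}\tau^{(m-k)/2}$ bits, which does not depend on the inputs;*
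- *a private string of $L^C\delta^{-(k-1)}$ bits, which may depend on them.*

*For $k=1$, no private string is needed.*

*Proof.* Rounding $P$ to $O(\ell)$ bits changes the flow by at most $\delta$, so we treat $P$ as known.

Consider a finite set $G\subset\mathcal M$ with bases in a fixed ball. This is no restriction in Lemma 5.2, because distant points serve no apex. Record $G$ to $O(\ell)$ bits per point. For each possible record, fix in advance one nonexpansive map into $[-B,B]^m$ that is consistent with it. We call this map the *surrogate* of $G$. With enough precision, it agrees with $\Phi$ within $c\delta^2/\tau$ at the bases of $G$. Hence
$$Q(w-q)\ge-\delta^2/\tau\tag{4}$$
for all $w\in G$ and all points $q$ of the surrogate's graph with base in $\Omega$.

*The case $k=1$.* Let $G$ lie above a $c\delta^m\tau^{-(m-1)/2}$-piercing set. Run $\Phi$ and the surrogate from the same state, and let $p$ and $q$ be the graph points they use at some step.

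If $|p'-q'|\ge\delta$, some base of $G$ is within $\delta/\sqrt\tau$ of the middle third of the segment $[p',q']$. Then (2) and (4) give $Q(p-q)\ge-9\delta^2/\tau$, so the squared error grows by at most $9\delta^2/\tau$. If $|p'-q'|<\delta$, a base of $G$ within $\delta$ of $p'$ shows that the next error is at most $4\delta$. The error therefore never exceeds $5\delta$.

*Tracking a cloud that is not flat.* Now let $k\ge2$ and $\delta\le\sigma\le C$. Let $G_\sigma$ be the union of the sets from Lemma 5.2 over dyadic $\Delta\in[\sigma^2/\tau,C]$, with
$$V=\frac{(\sigma/L)^k}{(k+1)!},\qquad\kappa=\frac{c\,\delta}{L^m\sigma}.$$
The powers of $\sigma$ cancel in its size:
$$|G_\sigma|\le L^C(\sigma/\delta)^m\sigma^{-k}(\sigma^2/\tau)^{-(m-k)/2}=L^C\delta^{-m}\tau^{(m-k)/2}.$$

Take a ball of radius $\sigma$ at some time in the block, together with a $\sigma/L$-net of $O(L^m)$ *reference states*. Run them under $\Phi$. Stop when they first all lie within $\sigma/L$ of an affine $(k-1)$-plane, or when the block ends. We claim that until then, the surrogate of $G_\sigma$ follows the true trajectory from any point of the ball within $C\delta$.

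At step $t$, consider the graph points of the reference trajectories, the graph point of the true trajectory, and the surrogate's point $q$. Let $\Delta_t$ be the maximum of $\sigma^2/\tau$ and all values of $|Q|$ on differences of these points. Let $p$ be any of them other than $q$.

Since the reference states are not yet flat, a greedy choice finds $k+1$ of them spanning volume at least $(\sigma/L)^k/k!$. We can replace one vertex by $p_0=(p+q)/2$ and keep a fraction $1/(k+1)$ of this volume. Indeed, the projection of $p_0'$ onto the affine span has a barycentric coordinate of at least $1/(k+1)$.

By (2), the resulting simplex is rigid for a dyadic $\Delta\le3\Delta_t$. Lemma 5.2 provides $w\in G_\sigma$ with $Q(w-p_0)\le3\kappa^2\Delta_t$. Then (2) and (4) give
$$Q(p-q)\ge-12\kappa^2\Delta_t-2\delta^2/\tau.\tag{5}$$

Let $\Sigma_t$ be the sum of $Q$ over all pairs of the points considered. Only the $O(L^m)$ pairs involving $q$ can contribute negatively. Thus (5) implies
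$$\Delta_t\le\sigma^2/\tau+\Sigma_t+CL^m(\kappa^2\Delta_t+\delta^2/\tau).$$
The coefficient of $\Delta_t$ on the right is at most $1/2$. All trajectories receive the same inputs, so $\sum_t\Sigma_t$ telescopes. It is at most the initial sum of squared distances, which is $O(L^{2m}\sigma^2)$. Hence $\sum_t\Delta_t\le CL^{2m}\sigma^2$. Summing (5) for the true trajectory bounds its squared tracking error by $C\delta^2$, as claimed.

*The private string.* We build a tree of balls. Its root is a ball containing $[-B,B]^m$ at the start of the block.

For a node of radius $\sigma\ge\delta$, record its stopping time. If this precedes the end of the block, the image of the ball has diameter at most $2\sigma$ and lies within $2\sigma/L$ of a $(k-1)$-plane. Cover the image by $CL^{k-1}$ balls of radius $\sigma/L$, with centers on a grid of mesh $c\delta/L$. These are the children, and they start at the stopping time. For a node of radius below $\delta$, record the final image of its center to accuracy $\delta$.

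The depth is at most $1+\log(C/\delta)/\log L=O(\log L)$. So the tree has at most $L^C\delta^{-(k-1)}$ nodes, each costing $O(\ell)$ bits. The shared string contains $G_\sigma$ for the radius of each level.

To decode, run the current node's surrogate until its stopping time. Then move to the nearest point of a child ball and continue from that child. This move has length at most $C\delta$, because the children cover the true image of the parent. At a node of radius below $\delta$, return the stored value. Each level introduces an error $O(\delta)$, which the remaining true flow does not amplify. ∎

### 5.4 Upper bounds

*Theorem 4.3.* If $\lambda<1$, discarding all but the last $C\ell/(1-\lambda)$ inputs changes $\Gamma$ by at most $\delta$. We may therefore take a finite window length $s\le C\ell r$. Put $T=\lceil\mathsf S(\delta,r)\rceil$, which is at most $\delta^{-C}$.

If $s>T$, treat the times common to all $T$ training windows as one exceptional block. In either case, at most $2T$ other times remain. Each window is a concatenation of $O(\ell)$ dyadic blocks of these times and possibly the exceptional block. There are $O(T/\tau)$ dyadic blocks of each length $\tau\le\min\{s,T\}$.

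For the exceptional block and for blocks with $\tau>\delta^{-m-2}$, tabulate the flow on a $\delta$-net. Each table costs $C\ell\delta^{-m}$ bits, and all the tables together cost at most $\ell^CT\delta^2$.

For the remaining lengths, apply Lemma 5.3 with the least $k\ge1$ such that $\tau\le\delta^{-k-2}$. If $k\ge2$, then $\tau>\delta^{-k-1}$, so each private string has at most $L^C\tau\delta^2$ bits. The shared string for this length has at most
$$L^C\delta^{-m}\min\{C\ell r,\delta^{-k-2}\}^{(m-k)/2}\le L^{C'}T\delta^2$$
bits.

The whole description thus has $M\le L^CT\delta^2$ bits. Composing the decoded flows gives a rule with error at most $C\ell^2\delta$. Lemma 5.1 then gives excess risk at most $L^C\delta^2$. Replacing $\delta$ by $\delta L^{-C'}$ for a large $C'$ proves the bound.

*Theorem 4.5.* Use the same blocks and tables. For all blocks with $\tau\le\delta^{-m-2}$, use one uniform $\delta^{m+3}$-approximation of $\Phi$ on $\Omega$. It gives flow error $O(\delta)$ and costs $O(\delta^{-m(m+3)/\gamma})$ bits [13]. Lemma 5.1 shows that $\ell^C\delta^{-2-m(m+3)/\gamma}$ observations suffice. ∎

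### 5.5 Lower bounds

Our hard instances are indexed by signs $\omega=(\omega_j)$. The inputs are stationary, and their law does not depend on $\omega$. Given the inputs, let $\beta_t\in\{\pm1\}$ be independent with means $\pi^\omega(H_{t-1})\in[-\frac12,\frac12]$. The target is $\beta_t$ or $(u_t,\beta_t)$. Unused coordinates are set to zero.

**Lemma 5.4.** *Suppose that, with probability at least $c$, the inputs determine an index $j$ with the following property for every $\omega$. Flipping $\omega_j$ changes $\pi^\omega(H_T)$ by at least $\eta$, and the squared changes of $\pi^\omega(H_{t-1})$ over $1-s\le t\le T$ sum to at most $C$. Then every forecaster has excess risk $\gtrsim\eta^2$ for some $\omega$.*

*Proof.* Draw $\omega$ uniformly, and condition on the inputs and the other signs. The two laws of the observed $\beta_t$ have Kullback–Leibler divergence $O(1)$, so their overlap is bounded below [18, Lemma 2.6].

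Given the past, $\beta_{T+1}$ is independent of $u_{T+1}$. The corresponding coordinate of (1) is therefore
$$\tanh\Bigl(\operatorname{artanh}\pi^\omega(H_T)+\frac{\sqrt{\bar\alpha_n}}{1-\bar\alpha_n}\,\tilde\beta\Bigr),$$
where $\tilde\beta$ is the noised coordinate. On $|\tilde\beta|\le1$, its two values differ by $\gtrsim\eta$, and both densities of $\tilde\beta$ are bounded below. Any forecast is at distance $\gtrsim\eta$ from one of the two values. ∎

In what follows, every transition map ends with a smooth, coordinatewise, 1-Lipschitz saturation into $[-B,B]$. Under (R), it can be chosen to be the identity on all trajectories used.

**Short windows.** Take $s=1$, independent uniform inputs on $[0,1]^m$, and $\Phi(h)=h/2$. Let $\pi^\omega$ be a signed sum of $\asymp\delta^{-m}$ disjoint bumps of width $\delta$ and height $c\delta$. For $T\le\delta^{-m-2}$, the bump containing the test input receives $O(\delta^{-2})$ training inputs in expectation. Markov's inequality and Lemma 5.4 give
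$$\mathsf T(c\delta,1,\lambda)\gtrsim\delta^{-m-2}.\tag{6}$$

**A slowly leaking memory.** Fix $1\le k<m$, a width $b\le\delta$, and an odd window length $\tau$ with $5\le\tau\le\delta^{-k-2}$. Write states as $(x,z)\in\mathbb R^{m-k}\times\mathbb R^k$, and call $x$ the *address*. Put $\varrho=e^{-1/(50\tau)}$ and $a=c_0\delta/\tau$, with $c_0\le1/16$ small. Define
$$\Phi^\omega(x,z)=\bigl(0,\ \varrho z+f^\omega(x,z)e_1\bigr),\qquad f^\omega=\sum_j\omega_jf_j .$$
The functions $f_j$ will have disjoint supports inside $\{z_1>2\}$ and satisfy
$$0\le f_j\le a,\qquad|\nabla_xf_j|\le Ca/b,\qquad|\nabla_zf_j|\le Ca/\delta.\tag{7}$$
The mean $\pi^\omega$ is $z_1/(2B)$, evaluated at the final state.

Take $b=\delta/\sqrt\tau$ for now. By Cauchy–Schwarz, the squared increment of the second component of $\Phi^\omega$ is at most
$$\Bigl(\bigl(\varrho+\tfrac{Cc_0}{\tau}\bigr)|dz|+\tfrac{Cc_0}{\sqrt\tau}|dx|\Bigr)^2\le\Bigl(1-\frac1{100\tau}\Bigr)^2\Bigl(|dz|^2+\tfrac12|dx|^2\Bigr).\tag{8}$$
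So $\Phi^\omega$ is admissible whenever $\tau\le r/100$.

We use $P=I$ and inputs $u_t=(X_t,\ S_t-\varrho S_{t-1})$, with $X$ and $S$ specified below. Consider the window that starts from state zero at time $i$. By induction, its pre-activation at time $t\in(i,i+\tau]$ is
$$\bigl(X_t,\ S_t-\varrho^{t-i}S_i+R_t\bigr),\qquad|R_t|\le\tau a=c_0\delta,\tag{9}$$
where $R_t$ collects the earlier contributions of $f^\omega$. In particular, flipping a sign changes any output by at most $2c_0\delta$.

**One sign at a time.** Let $k=1$ and $\tau\le\delta^{-2}$. Place $J\asymp\delta^{-1}b^{-(m-1)}$ disjoint boxes in $[0,1]^{m-1}\times[3,4]$, with side $b$ in $x$ and side $\delta$ in $z$. Let $f_j$ be a bump on box $j$ that equals $a$ on the concentric quarter-size box.

The inputs cycle through the boxes with a uniformly random phase. For the box with center $(x^0,z^0)$, they spend $2\tau$ steps with $X_t=x^0$ and with $S_t$ alternating between $0$ and $z^0$.

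By (9), a window with $S_i\ne0$ meets no support. A window with $S_i=0$ receives the contribution $\omega_ja$ of the current box at every second step. With constant probability, the test window is of this kind and stays with one box $j$. Flipping $\omega_j$ then changes its output by $\gtrsim\delta$.

That sign affects at most $3\tau$ windows in each period of length $2\tau J$. For $T\le J\delta^{-2}$, it therefore affects $O(\delta^{-2})$ observed windows. Lemma 5.4 gives
$$\mathsf T(c\delta,\tau,\lambda)\gtrsim\delta^{-m-2}\tau^{(m-1)/2}.\tag{10}$$

**Many signs at a time.** For general $k$, place a grid of $E\asymp\delta b^{-(m-k)}$ boxes in $[0,1]^{m-k}$. Each has side $b/\delta$ along the first axis and side $b$ along the others.

Let $X_t$ be periodic, with a uniformly random phase and period $\asymp E\tau$. Once per period, it traverses each box along the central line parallel to the first axis, in either direction, with step $v=b/(16\delta\tau)$. At other times it avoids the concentric half-size boxes.

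For a box with center $x^0$, let $t(x)=\pm(x_1-x_1^0)/v$ be the time elapsed since the address passed the center. Let $\chi_{\rm box}$ be a smooth cutoff supported in the half-size box and equal to one on the quarter-size box. Let $\chi$ be a smooth cutoff supported in $[-\frac14,\frac14]^k$ and equal to one on $[-\frac18,\frac18]^k$. An index $j$ consists of a box and a label $\zeta\in\delta\mathbb Z^k\cap[3,4]^k$, and
$$f_j(x,z)=a\,\chi_{\rm box}(x)\,\chi\Bigl(\frac{z-\varrho^{t(x)}\zeta}{\delta}\Bigr).$$
On the support, $|t(x)|\le4\tau$ and so $\varrho^{t(x)}\in[0.9,1.1]$. The supports are therefore disjoint and lie in $\{z_1>2\}$. Since $1/(\delta\tau v)=16/b$, the bounds (7) hold.

Let $S_t$ alternate, with independent random parity, between $0$ and $-\xi_t$. The $\xi_t$ are independent and uniform on $[3,4]^k$. By (9), a window can meet a support only when $S_i=-\xi_i$ and $S_t=0$. Suppose the address passes the center of the box of $j$ at time $t_0$. At such times $t$ during that passage,
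$$z-\varrho^{t(x)}\zeta=\varrho^{t-t_0}\bigl(\varrho^{t_0-i}\xi_i-\zeta\bigr)+R_t .$$
This has two consequences, both valid for every $\omega$.

- The window can meet the support of $f_j$ during this passage only if $|i-t_0|\le5\tau$ and $\|\varrho^{t_0-i}\xi_i-\zeta\|_\infty\le\delta$.
- If $0\le i-t_0\le\tau$ and $\|\varrho^{t_0-i}\xi_i-\zeta\|_\infty\le\delta/20$, it receives $\omega_ja$ at every second step.

With constant probability, the test window satisfies the second condition for some $j$. Flipping $\omega_j$ then changes its output by $\gtrsim\delta$.

Condition on the phase, the parity and the test window's $\xi_i$. Only $O(\tau+T/E)$ observed windows start within $5\tau$ of a passage through this box. Each has its own independent $\xi$, and so meets the first condition with probability $O(\delta^k)$. For $T\le E\delta^{-k-2}$, the expected number of affected windows is thus $O(\delta^{-2})$. Markov's inequality and Lemma 5.4 give
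$$\mathsf T(c\delta,\tau,\lambda)\gtrsim\delta^{-k-1}b^{-(m-k)}.\tag{11}$$
For $b=\delta/\sqrt\tau$, the right side is $\delta^{-m-1}\tau^{(m-k)/2}$.

*Completion of Theorem 4.3.* Bound (6) covers bounded $r$ and the term $k=m$. Otherwise, choose $\tau\asymp\min\{r,\delta^{-k-2}\}$ with $\tau\le r/100$ in (11), and maximize over $k$. For $r\le\delta^{-2}$, use (10). Rescaling $\delta$ by a constant gives the stated bounds. ∎

### 5.6 Proof of Corollary 4.4

For fixed $\lambda<1$, Theorem 4.3 and (6) give $D=m$. For $\lambda=1$, use Theorem 4.3 and
$$\max_{1\le k\le m}(m-k)(k+2)=\lfloor(m+2)^2/4\rfloor .$$
The maximum is attained at $k=\lceil m/2\rceil-1$, where $m-k\ge2$.

**Expansion.** Let $\lambda>1$ and $\rho=(1+\lambda)/2$. Use two state coordinates, with $\Phi^\omega(x,z)=(0,\rho z+f^\omega(x))$. The inputs are $(X_t,0)$, with $X_t$ independent and uniform on $[0,1]$. Put $a=1/\sum_{i=0}^{s-1}\rho^i$. Let $f^\omega$ be a signed sum of $\asymp1/a$ disjoint bumps of equal width, height $a$ and slope at most $\lambda-\rho$. The final value of $z$ is
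$$\sum_{i=0}^{s-1}\rho^if^\omega(X_{t-1-i})\in[-1,1],$$
and we take $\pi^\omega=z/(2B)$.

Given $T$, choose $s$ so large that $1/a\gg T+s$. With constant probability, the oldest input of the test window falls where some bump $j$ is at least $a/2$, and no other relevant input falls in that bump. Flipping $\omega_j$ changes the test value of $z$ by at least $a\rho^{s-1}\ge1-1/\rho$. The squared changes of the earlier values sum to at most $4$. By Lemma 5.4, the excess risk is bounded below independently of $T$. Hence $D=\infty$.

**Autonomous series.** Take $(u_t,\beta_t)$ as both input and target, and let $P$ discard $\beta_t$. The constructions for $\lambda\ne1$ have independent $u_t$, so they satisfy Assumption 4.1 as they stand. For $\lambda=1$, we modify the construction behind (11) so that the state also determines the law of the next input.

Here $m-k\ge2$ and $\tau\asymp\delta^{-k-2}$, so $v\ll b$. Let $X_t$ follow a closed, self-avoiding, axis-parallel curve that runs back and forth through the rows of boxes and closes up outside the unit cube. We can arrange that consecutive points are at most $2v$ apart and distinct points are at least $v$ apart. The maps $X_t\mapsto X_{t\pm1}$ are then 5-Lipschitz on the orbit.

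Fix a vector $x_*$ of large constant length. Replace the address input by
$$u_t^x=X_t-X_{t-1}/10-x_*,$$
and define
$$\psi(X_t)=\psi(u_t^x)=X_t/10+x_* .$$
We have $|u_t^x-u_{t'}^x|\ge\frac12|X_t-X_{t'}|$, and the sets $\{X_t\}$ and $\{u_t^x\}$ are far apart. So $\psi$ is $\frac15$-Lipschitz, and Kirszbraun's theorem extends it to $\mathbb R^{m-k}$. Use $\psi(x)$ as the first component of $\Phi^\omega$. By (8), the map remains nonexpansive.

At its first step, a window has address $u_t^x$, where $f^\omega=0$. From its second step on, it has address exactly $X_t$. The proof of (11) therefore still applies.

Let $(x,z)$ be the final state of the window ending at time $t$. Then $x=X_t/10+x_*$, so $u_{t+1}^x$ is a Lipschitz function of $x$. Since $\tau$ is odd, exactly one of $S_t$ and $S_{t-\tau}$ vanishes.

- If $S_t\ne0$, the window met no support. Then $z=\varrho S_t$, so $z_1<-2$, and the next $z$-input is $-z$.
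- If $S_t=0$, then $z_1>2$, and the next $z$-input is $-\xi_{t+1}$.

Interpolating between these cases and extending, we obtain $u_{t+1}=\Upsilon(h,\xi_{t+1})$. Here $\Upsilon$ takes values in the cube and is $C$-Lipschitz in the state $h$. Writing (1) as a ratio of expectations over $\xi_{t+1}$ and differentiating in $h$ gives the Lipschitz constant $C(1+|\tilde y|)$. Thus Assumption 4.1 holds for the autonomous series. ∎

### 5.7 Lower bound in Theorem 4.5

Use the construction behind (11) with $k=\lfloor m/2\rfloor$, $\tau\asymp\delta^{-k-2}$ and $b=\delta^{(k+3)/\gamma}$. Since $m\ge2\gamma$, we have $b\le\delta$. Also $a\le Cc_0b^\gamma$, and the derivatives of $f^\omega$ of order $n$ are $O(ab^{-n})$. Hence $f^\omega$ has bounded $\gamma$-Hölder norm, $|\nabla_xf^\omega|\le Cc_0$ and $|\nabla_zf^\omega|\le Cc_0/\tau$.

Let $\mathbf 1\in\mathbb R^{m-k+1}$ be the all-ones vector, and let $U$ map $\mathbb R^{m-k}$ isometrically onto $\mathbf 1^\perp$. Express the recurrence in the coordinates
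$$(z_1\mathbf 1+Ux,\ z_2,\dots,z_k),$$
and apply the saturation in these coordinates.

Each of the first $m-k+1$ outputs equals $\varrho z_1+f^\omega$, where $z_1$ is the mean of the first $m-k+1$ coordinates. Its gradient is a sum of three terms:

- the vector $\varrho\mathbf 1/(m-k+1)$ on those coordinates;
- a zero-sum vector of size $O(c_0)$ on the same coordinates;
- a vector of size $O(c_0/\tau)$.

For small $c_0$, the first two terms add up to a nonnegative vector of $\ell_1$-norm $\varrho$. The whole gradient therefore has $\ell_1$-norm at most $\varrho+Cc_0/\tau\le1$. The remaining outputs are $\varrho z_2,\dots,\varrho z_k$. So the map is nonexpansive in the sup-norm, and (11) gives
$$D(1)\ge k-1+\frac{(m-k)(k+3)}{\gamma}\ge\frac{m^2}{4\gamma}.\qquad∎$$

## 6 Conclusion

When the summary of the window is sufficient and the oracle is Lipschitz in it, a recurrent forecaster can be learned uniformly over window lengths without contraction. Nonexpansion is enough, and no larger Lipschitz constant is. Contraction does matter for the rate: without it, the worst-case effective dimension rises from $m$ to order $m^2$.

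Several questions remain open. Our bounds differ by a factor $\delta^{-1-o(1)}$ once the effective memory exceeds $\delta^{-2}$, and the leading constant of the sup-norm dimension is known only within a factor of four. We have not shown that trained networks attain these rates, and our guarantees concern one-step denoising and not multi-step rollouts.
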